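# The Order of the Uniform Lipschitz Constant of Asymptotically Pseudo-contractive Mappings in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $L$-Lipschitzian, asymptotically pseudo-contractive self-mapping of a convex subset of $\mathbb R^d$. For fixed $d$ and a fixed bound on the defining sequence, we prove that the worst Lipschitz constant of an iterate of $T$ has exact order $L^{h(d)-1}$. Here $h(d)$ is the largest number of invertible matrices $Z_j$ of a common order at most $d$ with $Z_i^\top Z_j+Z_j^\top Z_i\le0$ for $i\ne j$. For $d\le16$ we show that $h(d)$ is twice the largest Radon–Hurwitz number of an integer up to $d$. In every dimension it lies between $4\lfloor\log_2d\rfloor$ and $(2+\log_2d)^2$. For quasi-asymptotically pseudo-contractive mappings, the corresponding exponent for the distance to a fixed point is exactly $2d-1$. The two exponents agree only for $d=1,2,4,8$.

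**Keywords:** Asymptotically pseudo-contractive mappings; quasi-asymptotically pseudo-contractive mappings; uniformly Lipschitzian mappings; Radon–Hurwitz numbers

## 1 Introduction

Asymptotically nonexpansive mappings were introduced in 1972 by Goebel and Kirk [6]. Their iterates share a Lipschitz constant by definition. In 1991, Schu [14] considered the larger class of asymptotically pseudo-contractive mappings, defined by

$$\langle T^nx-T^ny,\,x-y\rangle\le\frac{l_n+1}{2}\|x-y\|^2,\qquad l_n\ge1,\quad l_n\to1. \tag{1.1}$$

This bound is one-sided, and a common Lipschitz constant for the iterates is imposed as a separate hypothesis, both in [14] and in later work such as [16].

In 2015, Chang, Wang and Qin [4] treated the split equality fixed point problem for $L$-Lipschitzian quasi-pseudo-contractive mappings. They used the operator

$$K=(1-\xi)I+\xi T\big((1-\eta)I+\eta T\big),$$

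with $\eta$ of order $1/L$. In 2018, Niu, Zhou, Zhang and Qin [11] passed to the quasi-asymptotic class, where (1.1) is required only for fixed points $y$, and used

$$K_n=(1-\xi)I+\xi T^n\big((1-\eta)I+\eta T^n\big).$$

Their parameter $\eta$ must be smaller than the reciprocal of the Lipschitz constant of *every* iterate. A comparison of the two schemes suggests the following question.

> If $T$ itself is $L$-Lipschitzian on $\mathbb R^d$, how much expansion can its iterates accumulate under (1.1), and how much under the quasi version?

We know of no earlier estimate of this kind. The nearest linear analogue is the Kreiss matrix theorem, which bounds the powers of a matrix in terms of the dimension and a resolvent estimate; see [15] and, for recent work, [3].

An elementary argument, based on Rankin's bound [13] for pairwise obtuse vectors, gives the estimate $O(L^{2d-1})$. We show that for the quasi class this is the exact order of the growth of the distance to a fixed point (Theorem 3.3).

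Our main result is that the full inequality (1.1), on a convex domain, is much more restrictive. For fixed $d$ and a fixed bound on $\{l_n\}$, the worst uniform Lipschitz constant has exact order $L^{h(d)-1}$, where $h(d)$ counts pairwise obtuse invertible *matrices* (Theorem 3.1). We compute $h(d)$ for $d\le16$, and show that it grows at least like $\log d$ and at most like $\log^2d$ (Theorem 3.2). The resulting exponents are as follows.

| $d$ | 1 | 2–3 | 4–7 | 8–15 | 16 |
|---|---|---|---|---|---|
| $h(d)-1$ | 1 | 3 | 7 | 15 | 17 |

We do not determine $h(d)$ in all higher dimensions.

The estimates of $h(d)$ use the theorems of Hurwitz and Radon [7, 12] and of Adams, Lax and Phillips [1, 2]. Radon–Hurwitz numbers also occur in the packing problems of [5], and Rankin's bound is applied to matrices in [8]. There the angle between matrices is measured by the trace, whereas we require an inequality at every vector. Our extremal mappings use a cut-off that varies slowly on a logarithmic scale, a device familiar from John's work on rotation and strain [9].

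## 2 Preliminaries

All spaces and matrices are real. We write $\operatorname{Lip}(T)$ for the least Lipschitz constant of $T$, $F(T)$ for its fixed point set, and $T'$ for its derivative.

**Definition 2.1.** Let $C\subset\mathbb R^d$ be nonempty and convex. A mapping $T:C\to C$ is

(I) *asymptotically pseudo-contractive* if (1.1) holds for all $x,y\in C$ and $n\ge1$;

(II) *quasi-asymptotically pseudo-contractive* if $F(T)\neq\emptyset$ and (1.1) holds for all $x\in C$, $y\in F(T)$ and $n\ge1$.

For $L,M\ge1$ put

$$\Lambda_d(L,M)=\sup\operatorname{Lip}(T^n),\qquad Q_d(L,M)=\sup\frac{\|T^nx-p\|}{\|x-p\|}.$$

Both suprema run over all $C$, all $n\ge1$ and all $L$-Lipschitzian $T$ with $\sup_nl_n\le M$. In the first, $T$ is of class (I). In the second, $T$ is of class (II), $p\in F(T)$ and $x\in C\setminus\{p\}$. Throughout, $k=(M+1)/2\ge1$.

**Definition 2.2.** A finite list $Z_1,\dots,Z_n$ of $m\times m$ matrices is an *obtuse family* if

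$$\langle Z_iw,Z_jw\rangle\le0\qquad\text{for all }w\in\mathbb R^m\text{ and }i\ne j.$$

We denote by $h(d)$ the largest size of an obtuse family of invertible matrices of some order $m$ with $1\le m\le d$.

The definition applies equally to linear maps between two Euclidean spaces of the same dimension. Only the inner product of the target space is involved.

**Lemma 2.3** (Rankin [13]). *At most $2m$ nonzero vectors of $\mathbb R^m$ can have pairwise nonpositive inner products.*

Thus an obtuse family of invertible matrices of order $m$ has at most $2m$ members, and $2\le h(d)\le2d$.

Write $m=2^{4a+b}q$ with $q$ odd and $0\le b\le3$. The *Radon–Hurwitz number* of $m$ is $\rho(m)=8a+2^b$. Put

$$\rho^*(d)=\max_{m\le d}\rho(m)=\rho(2^s),\qquad s=\lfloor\log_2d\rfloor.$$

Then $2s\le\rho^*(d)\le2s+2$.

**Lemma 2.4.** *(1) (Hurwitz [7], Radon [12]) There are $\rho(m)$ orthogonal $m\times m$ matrices $E_j$ with $E_i^\top E_j+E_j^\top E_i=0$ for $i\ne j$.*

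*(2) (Adams [1]; Adams, Lax and Phillips [2]) A linear space of $m\times m$ matrices whose nonzero elements are all invertible has dimension at most $\rho(m)$.*

The next lemma is a standard property of semidefinite forms.

**Lemma 2.5.** *If $Y,Z$ is an obtuse pair, then $Z(\ker Y)\subset(\operatorname{ran}Y)^\perp$.*

*Proof.* The quadratic form $w\mapsto\langle Yw,Zw\rangle$ is nonpositive and vanishes at each $v\in\ker Y$. Its symmetric bilinear form therefore vanishes at $(v,w)$ for every $w$. This says that $\langle Yw,Zv\rangle=0$. ∎

Since the matrices are square, $\ker Y$ and $(\operatorname{ran}Y)^\perp$ have the same dimension. This is used repeatedly below.

**Lemma 2.6.** *Let $\{Z_j\}$ be an obtuse family of $d\times d$ matrices with $\bigcap_j\ker Z_j=\{0\}$. Suppose that $W=\sum_j\ker Z_j$ is a proper subspace, and let $P$ be the orthogonal projection onto $W^\perp$. Then:*

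*(1) there is an obtuse family of the same size consisting of invertible matrices of order $d-\dim W$;*

*(2) there is $\theta\in(0,\frac12]$ such that every subspace $E$ with*

$$E\not\subset W,\qquad \dim\sum_jZ_jE\le\dim E$$

*contains a unit vector $e$ with $\|Pe\|^2\ge2\theta$.*

*Proof.* We first show, by induction on $d$, that every obtuse family without a common kernel vector has an invertible linear combination.

Take a nonzero member $Y$. If it is invertible, we are done. Otherwise put $K=\ker Y$ and $K'=(\operatorname{ran}Y)^\perp$. By Lemma 2.5, the family restricts to an obtuse family of maps $K\to K'$ without a common kernel vector. By induction, some combination $D_0$ maps $K$ onto $K'$. The matrix $D_0+tY$ is block triangular with respect to $K\oplus K^\perp$ and $K'\oplus K'^\perp$. Both diagonal blocks are invertible for large $t$, which proves the claim.

Let $D$ be an invertible combination of the $Z_j$, and put $B_j=D^{-1}Z_j$. Lemma 2.5 and a dimension count give

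$$D(\ker Z_i)=(\operatorname{ran}Z_i)^\perp. \tag{2.1}$$

Hence each $\ker Z_i$, and so also $W$, is invariant under every $B_j$.

If $B_iw\in\ker Z_i$, then $Z_iw=DB_iw$ is orthogonal to $\operatorname{ran}Z_i$ by (2.1), so $w\in\ker Z_i$. Thus $B_i$ induces a bijection of $\mathbb R^d/\ker Z_i$. The induced map of $\mathbb R^d/W$ is then surjective, and hence bijective.

(1) By (2.1), the space $V=(DW)^\perp$ equals $\bigcap_j\operatorname{ran}Z_j$. Let $P_V$ be the orthogonal projection onto $V$. By the preceding paragraph, the maps

$$\bar Z_j:\mathbb R^d/W\to V,\qquad \bar Z_j(w+W)=P_VZ_jw,$$

are well defined and bijective.

Fix $i\ne j$ and a class $y$. Since $V\subset\operatorname{ran}Z_i$, we can write $\bar Z_iy=Z_iw$. Injectivity of $\bar Z_i$ shows that $y=w+W$. As $Z_iw\in V$,

$$\langle\bar Z_iy,\bar Z_jy\rangle=\langle Z_iw,Z_jw\rangle\le0.$$

(2) Let $B$ be the product of all the $B_j$, in any order. It annihilates each $\ker Z_i$, because this subspace is invariant under all the factors and is killed by $B_i$. So $BW=\{0\}$. Since $B$ induces a bijection of $\mathbb R^d/W$, we obtain

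$$\ker B=W,\qquad \operatorname{ran}B\cap W=\{0\}.$$

Hence $P$ is injective on $\operatorname{ran}B$. Choose $\theta\in(0,\frac12]$ with $\|Pe\|^2\ge2\theta$ for all unit vectors $e\in\operatorname{ran}B$.

For $E$ as in the statement, a dimension count gives $\sum_jZ_jE=DE$. So $E$ is invariant under every $B_j$. As $E\not\subset W$, the space $BE$ is a nonzero subspace of $E\cap\operatorname{ran}B$. ∎

## 3 Main Results

**Theorem 3.1.** *Let $d\ge1$ and $M\ge1$. There are constants $\kappa_1=\kappa_1(d)>0$ and $\kappa_2=\kappa_2(d,M)<\infty$ such that*

$$\kappa_1L^{h(d)-1}\le\Lambda_d(L,M)\le\kappa_2L^{h(d)-1}\qquad\text{for all }L\ge1.$$

*The lower bound is achieved by smooth mappings of $\mathbb R^d$ that have a fixed point and satisfy (1.1) with $l_n\equiv1$.*

*Proof.* Write $h=h(d)$. Steps 1–3 prove the upper bound, and Steps 4–5 prove the lower bound.

**Step 1. Reduction to matrices.** By passing to the affine hull of $C$, and using that $h(d)$ is nondecreasing in $d$, we may assume that $C$ has nonempty interior.

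By Rademacher's theorem, all the iterates are differentiable at almost every $x\in C$. At such a point put $X_t=(T^t)'(x)$. Apply the Lipschitz condition and (1.1) to the points $T^t(x+\varepsilon w)$ and $T^tx$, and let $\varepsilon\to0$. This gives

$$X_0=I,\qquad \|X_{t+1}w\|\le L\|X_tw\|,\qquad \langle X_tw,X_{t'}w\rangle\le k\|X_tw\|^2\quad(t\le t'). \tag{3.1}$$

No chain rule is used here. Since $C$ is convex, $\operatorname{Lip}(T^N)$ is the essential supremum of $\|X_N\|$. It therefore suffices to show that (3.1) implies $\|X_N\|\le\kappa_2L^{h-1}$.

Suppose that no such constant exists. Then there is a sequence of examples of (3.1), indexed by $\nu$, with

$$\|X_N\|\gg L^{h-1}. \tag{3.2}$$

Here $L$, $N$ and the $X_t$ depend on $\nu$, while $d$ and $k$ do not. The notation $b\gg a$, or $a\ll b$, means $b/a\to\infty$. We suppress $\nu$ and pass to subsequences freely.

**Step 2. Systems of scales.** A *system of size $r+1$* consists of times, scales and an invertible matrix $G$, all depending on $\nu$, with

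$$0=t_0\le t_1\le\dots\le t_r=N,\qquad 1=\lambda_0\ll\lambda_1\ll\dots\ll\lambda_r=\|X_N\|,$$

such that the matrices $Y_j=\lambda_j^{-1}X_{t_j}G$ satisfy

$$\sum_{j=0}^rY_j^\top Y_j=I,\qquad Y_j\to Z_j.$$

The limits have no common kernel vector. They form an obtuse family, because for $i<j$ the inequalities (3.1) give

$$\langle Y_iw,Y_jw\rangle\le k\,\frac{\lambda_i}{\lambda_j}\|Y_iw\|^2\to0.$$

Call the system *full* if $\sum_j\ker Z_j\ne\mathbb R^d$. By Lemma 2.6(1),

$$\text{every full system has size at most }h. \tag{3.3}$$

A full system of size two exists. Indeed, take $G=(I+\lambda_1^{-2}X_N^\top X_N)^{-1/2}$. Its eigenvalues lie in $[2^{-1/2},1]$, so $Z_0$ is invertible and $Z_1\ne0$.

**Step 3. Every full system can be enlarged.** Consider a full system of size $r+1$. Let $W$, $P$ and $\theta$ be given by Lemma 2.6 for its limit family. These do not depend on $\nu$.

By (3.2) and (3.3), the product of the $r$ ratios $\lambda_{i+1}/\lambda_i$ is $\gg L^r$. So, along a subsequence, one of them satisfies $\lambda_{i+1}/\lambda_i\gg L$. Put $\mu=(\lambda_i\lambda_{i+1}/L)^{1/2}$. Then

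$$\lambda_i\ll\mu\le L\mu\ll\lambda_{i+1}.$$

For a time $t$ and a scale $\lambda>0$ define

$$Y(t,\lambda)=\lambda^{-1}X_tG,\qquad H(t,\lambda)=\big(I+Y(t,\lambda)^\top Y(t,\lambda)\big)^{-1},\qquad \psi(t,\lambda)=\operatorname{tr}\big(PH(t,\lambda)\big).$$

We need three properties of $\psi$.

First, $Y(t_i,\mu)=(\lambda_i/\mu)Y_i\to0$. Hence $\psi(t_i,\mu)\to\operatorname{tr}P\ge1$.

Second, put $H=H(t_{i+1},\mu)$. Since $\|H^{1/2}Y(t_{i+1},\mu)^\top\|\le1$, we have

$$\|H^{1/2}Y_{i+1}^\top\|\le\mu/\lambda_{i+1}\to0.$$

As $\|H\|\le1$, also $H^{1/2}Z_{i+1}^\top\to0$. Now $\operatorname{ran}P\subset\operatorname{ran}Z_{i+1}^\top$, so $H^{1/2}P\to0$. Hence $\psi(t_{i+1},\mu)\to0$.

Third, $X_t^\top X_t\le L^2X_{t-1}^\top X_{t-1}$ by (3.1). Hence

$$\psi(t,L\mu)\ge\psi(t-1,\mu).$$

For large $\nu$, let $t\in(t_i,t_{i+1}]$ be the first time after $t_i$ with $\psi(t,\mu)<\theta$. Then $\psi(t,L\mu)\ge\theta$. By continuity there is $\lambda\in[\mu,L\mu]$ with

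$$\psi(t,\lambda)=\theta.$$

Insert the time $t$ and the scale $\lambda$ between positions $i$ and $i+1$, and replace $G$ by $GH(t,\lambda)^{1/2}$. Along a subsequence, this is a system of size $r+2$. Let $H_\infty=\lim H(t,\lambda)$. The new limit family consists of the matrices $Z_jH_\infty^{1/2}$ and one further matrix $Z_*$, and

$$Z_*^\top Z_*=I-H_\infty,\qquad \operatorname{tr}(PH_\infty)=\theta. \tag{3.4}$$

We claim that the new system is full. Suppose it is not, and put $E=\ker Z_*=\ker(I-H_\infty)$. Then

$$\mathbb R^d=E+\sum_j\ker\big(Z_jH_\infty^{1/2}\big).$$

Applying $H_\infty^{1/2}$ gives $\operatorname{ran}H_\infty\subset E+W$. Since $\operatorname{tr}(PH_\infty)>0$, it follows that $E\not\subset W$.

On the other hand, Lemma 2.5 for the new family gives

$$Z_jE=Z_jH_\infty^{1/2}E\subset(\operatorname{ran}Z_*)^\perp,$$

and the last space has dimension $\dim E$. Lemma 2.6(2) now provides a unit vector $e\in E$ with $\|Pe\|^2\ge2\theta$. As $H_\infty\ge0$ and $H_\infty e=e$, we have $H_\infty\ge ee^\top$. Thus $\operatorname{tr}(PH_\infty)\ge2\theta$, contrary to (3.4).

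So the new system is full. Finitely many enlargements produce a full system of size $h+1$, which contradicts (3.3). The upper bound follows.

**Step 4. Construction of an extremal mapping.** Put $N=h-1$, and let $Z_0,\dots,Z_N$ be an obtuse family of invertible matrices of order $m\le d$. It suffices to construct $T$ on $\mathbb R^m$, since we may then pass to $T\oplus0$.

For $0\le j<N$ put $A_j=Z_{j+1}Z_j^{-1}$, and let $\alpha=\max_j\|A_j\|$. Obtuseness gives

$$\langle A_{j'-1}\cdots A_jw,\,w\rangle=\langle Z_{j'}Z_j^{-1}w,\,w\rangle\le0\qquad(j<j'). \tag{3.5}$$

Let $p_j=10^{N-j}e_1$ for $0\le j\le N$. Choose a smooth function $\tau:\mathbb R\to\mathbb R$, with $0\le\tau'\le\frac12$ and $\tau'$ of compact support, such that

$$\tau=0\ \text{ on }(-\infty,\tfrac32],\qquad \tau=10^{i-1}\ \text{ on }[10^i-\tfrac12,10^i+\tfrac12]\quad(1\le i\le N).$$

Since $\tau$ is monotone, $\tau'$ vanishes wherever $\tau$ takes a value in $\{1,10,\dots,10^N\}$. By compactness,

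$$\omega(\delta):=\sup\big\{\tau'(u):\operatorname{dist}\big(\tau(u),\{1,10,\dots,10^N\}\big)\le\delta\big\}\to0\qquad(\delta\to0).$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $|\chi'|\le2$. Given $L\ge1$, take $\varepsilon\in(0,\frac12]$ so small that $\delta=e^{-1/\varepsilon}$ satisfies

$$L\delta<1,\qquad N\varepsilon L^N\le1,\qquad \omega(\delta)L^N\le1. \tag{3.6}$$

Define

$$\varphi(y)=\frac{L}{2\alpha}\,\chi\Big(\varepsilon\log\frac1{\|y\|}\Big),\qquad Tx=\tau(x_1)e_1+\sum_{j=0}^{N-1}\varphi(x-p_j)A_j(x-p_j),$$

where $x_1$ is the first coordinate of $x$. The function $\varphi$ is constant near $0$ and vanishes for $\|y\|\ge\delta$. Thus $T$ is smooth and $T0=0$.

Call $x$ *active of type $j$* if $\|x-p_j\|<\delta$ and $j<N$. At such a point $\tau'(x_1)=0$. Since $\|y\|\|\nabla\varphi(y)\|\le\varepsilon L/\alpha$, we get

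$$\|T'(x)-\varphi(x-p_j)A_j\|\le\varepsilon L,\qquad \|T'(x)\|\le L. \tag{3.7}$$

At an inactive point, $T'(x)=\tau'(x_1)e_1e_1^\top$ has norm at most $\frac12$. Hence $T$ is $L$-Lipschitzian.

Moreover $Tp_j=p_{j+1}$ for $j<N$, and so

$$\operatorname{Lip}(T^N)\ge\|(T^N)'(p_0)\|=(2\alpha)^{-N}\|Z_NZ_0^{-1}\|\,L^N.$$

**Step 5. Every iterate satisfies (1.1) with $l_n=1$.** It suffices to prove that

$$\langle(T^n)'(x)w,w\rangle\le\|w\|^2\qquad\text{for all }x,\,w,\,n,$$

and then to integrate along segments.

If $x$ is active of type $j$, then $\|Tx-p_{j+1}\|\le L\delta/2<\frac12$. So either $Tx$ is active of type $j+1$, or $T'(Tx)=0$. Consequently, if $(T^n)'(x)\ne0$, the list $x,Tx,\dots,T^{n-1}x$ consists of a run of inactive points followed by at most $N$ active points of consecutive types. There are three cases.

- If all the points are inactive, then $\|(T^n)'(x)\|\le\frac12$.
- If both kinds occur, then the last inactive point has an active image, so the derivative there has norm at most $\omega(\delta)$. Hence $\|(T^n)'(x)\|\le\omega(\delta)L^N\le1$.
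- If all the points are active, then by (3.7) the matrix $(T^n)'(x)$ is within $N\varepsilon L^N\le1$ of a nonnegative multiple of a product $A_{j+n-1}\cdots A_j$. Now apply (3.5).

The required inequality holds in each case. ∎

We next estimate the exponent.

**Theorem 3.2.** *For every $d\ge1$, with $s=\lfloor\log_2d\rfloor$,*

$$4s\le2\rho^*(d)\le h(d)\le(s+2)^2.$$

*For $d\le16$ we have $h(d)=2\rho^*(d)$. Moreover, $h(d)=2d$ if and only if $d\in\{1,2,4,8\}$.*

*Proof.* The matrices $\pm E_j$ from Lemma 2.4(1) form an obtuse family, so $h(d)\ge2\rho^*(d)$.

For the upper bounds, let $Z_1,\dots,Z_n$ be an obtuse family of invertible matrices of order $m$. For $c\in\mathbb R^n$ put $Z(c)=\sum_jc_jZ_j$. Write $c=c^+-c^-$ for the decomposition into positive and negative parts. Obtuseness gives

$$\|Z(c)w\|^2\ge\|Z(c^+)w\|^2+\|Z(c^-)w\|^2.$$

Therefore

$$\ker Z(c)=\ker Z(c^+)\cap\ker Z(c^-). \tag{3.8}$$

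**Step 1. A recursion.** Let $c\ge0$ have support $J$, where $|J|<n$, and put $K=\ker Z(c)$. The matrix $Z(c)$ and the members $Z_l$ with $l\notin J$ form an obtuse family.

If $K\ne\{0\}$, then by Lemma 2.5 these $Z_l$ restrict to bijections $K\to(\operatorname{ran}Z(c))^\perp$. So

$$n-|J|\le h(\dim K). \tag{3.9}$$

If $K\ne\mathbb R^m$, then Lemma 2.6(1), with $W=K$, gives

$$n-|J|\le h(m-\dim K). \tag{3.10}$$

We deduce that, for $m\ge2$,

$$n\le\max\big\{2\rho(m),\ h(\lfloor m/2\rfloor)+\rho(m)+1\big\}. \tag{3.11}$$

Suppose first that $Z(c)$ is zero or invertible for every $c\ge0$. By (3.8) the same holds for every $c$. So the span of the family has dimension at most $\rho(m)$, by Lemma 2.4(2). Applying Lemma 2.3 to the vectors $Z_jw$, for one $w\ne0$, gives $n\le2\rho(m)$.

Otherwise, choose $c\ge0$ of minimal support $J$ such that $Z(c)$ is singular and nonzero. The $Z_j$ with $j\in J$ are linearly independent. Indeed, subtracting a suitable multiple of a linear dependence would shrink the support while preserving $Z(c)$ and $c\ge0$.

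By minimality and (3.8), any $|J|-1$ of these matrices span a space whose nonzero elements are invertible. Hence $|J|\le\rho(m)+1$. One of $\dim K$ and $m-\dim K$ is at most $m/2$. So (3.11) follows from (3.9) and (3.10), and it is immediate if $|J|=n$.

**Step 2. Consequences of the recursion.** We have $h(1)=2$. If $m<2^{s+1}$, then $\rho(m)\le2s+2$ and $\lfloor m/2\rfloor<2^s$. Induction on $s$ in (3.11) gives

$$n\le\max\{4s+4,\ (s+1)^2+2s+3\}=(s+2)^2.$$

For $m=1,2,4,8$ we have $n\le2m=2\rho(m)$. For the other orders below $16$, the recursion (3.11) gives, in turn,

- $n\le4$ for $m=3$;
- $n\le7$ for $5\le m\le7$;
- $n\le13$ for $9\le m\le15$.

Thus $h(d)=2\rho^*(d)$ for $d\le15$. In particular,

$$h(7)=8,\qquad h(15)=16. \tag{3.12}$$

If $h(d)=2d$ with $d\ge2$, then an extremal family has order $m=d$. Since $h(\lfloor d/2\rfloor)\le d$, (3.11) forces $\rho(d)\ge d-1$. This happens only for $d=2,4,8$.

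It remains to prove $h(16)\le18$. Suppose that $m=16$ and $n=19$.

**Step 3. Minimal singular combinations in order 16.** Call a set of indices *free* if $Z(c)$ is invertible for every nonzero $c\ge0$ supported in it. By (3.8) and Lemma 2.4(2), a free set has at most $\rho(16)=9$ elements. Let $\mathcal A$ be a maximal free set and $\mathcal B$ its complement, so that $|\mathcal B|>|\mathcal A|$.

For each $b\in\mathcal B$, choose a nonzero $c\ge0$ of minimal support $J_b\subset\mathcal A\cup\{b\}$ such that $K_b=\ker Z(c)\ne\{0\}$. Then $b\in J_b$ and $2\le|J_b|\le10$. By (3.9) and (3.12),

$$\dim K_b\ge8,\qquad\text{and}\qquad \dim K_b=16\ \text{ if }|J_b|=2. \tag{3.13}$$

For $i\ne j$ put $S_{ij}=-(Z_i^\top Z_j+Z_j^\top Z_i)\ge0$. For $v\ne0$, let $\Gamma_v$ be the graph on the indices in which $i$ and $j$ are joined when $S_{ij}v\ne0$. Equivalently, they are joined when $\langle Z_iv,Z_jv\rangle<0$.

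We claim that, for $0\ne v\in K_b$, the set $J_b$ is a connected component of $\Gamma_v$.

For $l\notin J_b$, the sum $\sum_{j\in J_b}c_j\langle Z_jv,Z_lv\rangle$ is zero and its terms are nonpositive. So no edge leaves $J_b$. If $J_b$ split into two parts with no edge between them, the two corresponding parts of $Z(c)v=0$ would be orthogonal. Both would then vanish, contrary to minimality. This proves the claim.

Let $b\ne b'$ and suppose that $J_b$ meets $J_{b'}$. These sets are different, so the claim gives $K_b\cap K_{b'}=\{0\}$. By (3.13),

$$K_b\oplus K_{b'}=\mathbb R^{16},\qquad |J_b|,\,|J_{b'}|\ge3. \tag{3.14}$$

Call $i$ and $j$ *neighbours* if $S_{ij}\ne0$, and put $\beta(i)=\{b\in\mathcal B:i\in J_b\}$. The matrix $S_{ij}$ vanishes on $K_b$ whenever $b\in\beta(i)\setminus\beta(j)$. So (3.14) implies

$$|\beta(i)\setminus\beta(j)|\le1\qquad\text{for neighbours }i,j. \tag{3.15}$$

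**Step 4. Counting.** Call $i\in\mathcal A$ *light* if $|\beta(i)|\le2$. Each $b\in\mathcal B$ has a neighbour in $J_b$. Since $\beta(b)=\{b\}$, every such neighbour is light, by (3.15).

Give each index of $\mathcal A$ one unit of weight. Let each light index $i$ with $\beta(i)\neq\emptyset$ divide its unit equally among the elements of $\beta(i)$. Then $b$ receives at least one unit, unless $J_b$ contains exactly one light index $a_b$ and $|\beta(a_b)|=2$. In that case call $b$ *deficient*; it has received $\frac12$.

Let $b$ be deficient. Then $|J_b|\ge3$ by (3.14), and $a_b$ is the only neighbour of $b$ in $J_b$. By connectedness, $a_b$ has a neighbour $x_b\in J_b\cap\mathcal A$, which is not light. By (3.15),

$$|\beta(x_b)|=3,\qquad \beta(a_b)\subset\beta(x_b).$$

Let $x_b$ give $\frac12$ to $b$.

No index $x$ is used three times in this way. Otherwise all three elements of $\beta(x)$ would be deficient. For these elements, $b'\in\beta(a_b)$ implies $a_{b'}=a_b$, by uniqueness of the light index in $J_{b'}$. The two-element sets $\beta(a_b)$ would then partition a three-element set, which is impossible.

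Thus each element of $\mathcal A$ gives at most one unit, and each element of $\mathcal B$ receives at least one. Hence $|\mathcal B|\le|\mathcal A|$, a contradiction. Therefore $h(16)=18=2\rho^*(16)$. ∎

For the quasi class the exponent is linear in the dimension.

**Theorem 3.3.** *Let $d\ge1$ and $M\ge1$. There are constants $\kappa_3=\kappa_3(d)>0$ and $\kappa_4=\kappa_4(d,M)<\infty$ such that*

$$\kappa_3L^{2d-1}\le Q_d(L,M)\le\kappa_4L^{2d-1}\qquad\text{for all }L\ge1.$$

*The lower bound is achieved by uniformly Lipschitzian mappings of $\mathbb R^d$ with $F(T)=\{0\}$ and $l_n\equiv1$.*

*Proof.* **Step 1. The upper bound.** By Lemma 2.3 and compactness, there is $\delta_d\in(0,1)$ such that among any $2d+1$ unit vectors of $\mathbb R^d$, two have inner product greater than $\delta_d$. Put $R=k/\delta_d>1$.

For $p\in F(T)$ and $x\ne p$, the vectors $v_t=T^tx-p$ satisfy

$$\|v_{t+1}\|\le L\|v_t\|,\qquad \langle v_t,v_{t'}\rangle\le k\|v_t\|^2\quad(t<t').$$

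Suppose that $\|v_N\|\ge R(RL)^{2d-1}\|v_0\|$ for some $N$. Put $t_0=0$, and let $t_{i+1}$ be the first time $t>t_i$ with $\|v_t\|\ge R\|v_{t_i}\|$.

Then $\|v_{t_{i+1}}\|\le RL\|v_{t_i}\|$. So $t_1,\dots,t_{2d}$ all exist and are at most $N$. After normalization, the $2d+1$ vectors $v_{t_i}$ have pairwise inner products at most $k/R=\delta_d$. This is impossible, so we may take $\kappa_4=R^{2d}$.

**Step 2. The lower bound.** For each $i$, evaluation at $e_i$ maps the skew-symmetric matrices onto $e_i^\perp$. Hence a generic linear map $\Omega$ from $\mathbb R^{d-1}$ to the skew-symmetric matrices makes all the maps $w\mapsto\Omega(w)e_i$ injective. Fix such an $\Omega$, and put

$$u_{2i-2}(w)=e^{\Omega(w)}e_i,\qquad u_{2i-1}(w)=-e^{\Omega(w)}e_i\qquad(1\le i\le d).$$

For each $w$, these $2d$ unit vectors have pairwise nonpositive inner products. On a small open ball $U$ about $0$, the maps $u_j$ are diffeomorphisms onto pairwise disjoint open subsets of the unit sphere. For $d=1$, the set $U$ is a point.

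Take a smooth $g\ge0$ with compact support in $U$ and $g(0)=1$. Define

$$T_1\big(r\,u_j(w)\big)=r\,g(w)\,u_{j+1}(w)\qquad(r>0,\ w\in U,\ 0\le j\le2d-2),$$

and put $T_1=0$ elsewhere. This mapping is positively homogeneous and smooth away from the origin. So it has a finite Lipschitz constant $L_0>0$.

Its iterates send $r\,u_j(w)$ either to $0$ or to $r\,g(w)^nu_{j+n}(w)$. Hence $\langle T_1^nx,x\rangle\le0$ for all $x$ and $n\ge1$, and $T_1^{2d}=0$.

The mapping $T=(L/L_0)T_1$ is therefore $L$-Lipschitzian and uniformly Lipschitzian. It has $F(T)=\{0\}$ and is of class (II) with $l_n\equiv1$. Finally,

$$\|T^{2d-1}e_1\|=(L/L_0)^{2d-1}.\qquad∎$$

**Remark 3.4.** Step 1 of the last proof also applies to $v_t=T^tx-T^ty$ when $T$ is of class (I). This gives the elementary estimate $\Lambda_d(L,M)=O(L^{2d-1})$, which follows one pair of orbits at a time. The improvement in Theorem 3.1 comes from following all infinitesimally close orbits together.

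The three theorems combine as follows.

**Corollary 3.5.** *For fixed $d$ and $M$,*

$$\lim_{L\to\infty}\frac{\log Q_d(L,M)}{\log L}=2d-1,\qquad \lim_{L\to\infty}\frac{\log\Lambda_d(L,M)}{\log L}=h(d)-1<(2+\log_2d)^2.$$

*The second limit equals $2\rho^*(d)-1$ for $d\le16$. The two limits coincide exactly when $d\in\{1,2,4,8\}$.*

**Remark 3.6.** We expect $h(d)=2\rho^*(d)$ in every dimension, but have proved this only for $d\le16$. By Theorem 3.1, the remaining question is purely one about obtuse families of matrices. The constant $\kappa_2$ comes from a compactness argument and is not explicit.
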